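# The sharp smoothing effect of localized feedback for the fifth-order KP equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the critical number of $x$-derivatives gained by the linear fifth-order Kadomtsev–Petviashvili equation on $\mathbb T_x\times\mathbb R_y$ under the feedback $GD_x^rG$, for every order $0<r\le5$ and every smooth cutoff $g\ge0$ defining $G$. For $r=5$ it is $2+\frac1{4m+2}$ for KP-II and $\frac32+\frac1{m+1}$ for KP-I, where $m\le\infty$ is the largest order of a zero of $g$. The value $5/2$ suggested by the energy identity is therefore reached only when $g$ has no zero. If $g$ vanishes on an interval, the KP-I loop gains $3/2$ derivatives for $r=3$ and for no other $r\in(0,5]$. For exponentially flat cutoffs we find the exact logarithmic loss caused by the stronger feedbacks. As an application, let $r=5$ and let $g$ vanish on an interval. Then the closed loop with nonlinearity $\partial_x(u\,\partial_x^{n-1}u)$ has a $C^2$ flow map for small mean-zero data in $H^s$, $s>3n/2$, exactly when $n\le4$ for KP-II and $n\le2$ for KP-I. In those cases small solutions decay exponentially.

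## 1. Introduction

This paper concerns the closed-loop linear fifth-order Kadomtsev–Petviashvili (KP) equation on $\Omega=\mathbb T_x\times\mathbb R_y$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$:
$$
\partial_tv+\beta\,\partial_x^5v+\gamma\,\partial_x^{-1}\partial_y^2v+GD_x^rGv=F,\qquad v(0)=v_0. \tag{1.1}
$$
Here $\beta\in\mathbb R\setminus\{0\}$, $\gamma=\pm1$ and $0<r\le5$. The functions $v$ and $F$ have zero mean in $x$, and $D_x^r$ has symbol $|k|^r$. The localization operator is
$$
(Gf)(x)=g(x)\Big(f(x)-\int_{\mathbb T}gf\Big),\qquad g\in C^\infty(\mathbb T),\quad g\ge0,\quad \int_{\mathbb T}g=1, \tag{1.2}
$$
and the control region is $\omega=\{g>0\}$. The equation is of KP-I type if $\beta\gamma>0$ and of KP-II type if $\beta\gamma<0$.

### 1.1. Background and motivation

The operator $G$ comes from the work of Russell and Zhang [15] on KdV. Linares and Rosier [12] used the feedback $GD_xG$ to give the periodic Benjamin–Ono equation a gain of $1/2$ derivative on the whole circle. Flores and Smith [7] obtained a gain of $3/2$ derivatives from $GD_x^3G$ for fifth-order KdV, which allowed them to treat nonlinearities with three derivatives by contraction. For third-order KP equations, controllability from a vertical strip was proved by Rivas and Sun [14] for KP-II and by Sun [17] for linear KP-I.

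Capistrano-Filho and Nascimento [5] introduced (1.1) with $r=5$. For $F=0$ the energy identity reads
$$
\tfrac12\|v(T)\|_{L^2}^2+\int_0^T\|D_x^{r/2}Gv\|_{L^2}^2\,dt=\tfrac12\|v_0\|_{L^2}^2 .
$$
In [7, 12] the $r/2$ derivatives visible here spread from $\omega$ to the whole domain, and the same is asserted in [5] for $r=5$.

We ask how many derivatives the closed loop actually gains, and whether raising the order of the feedback always helps. The answer depends on the sign of $\beta\gamma$ and on the zeros of $g$, and in the KP-I case a feedback of higher order can smooth less.

### 1.2. Functional framework

For $s\ge0$, let $X_{s,0}$ be the space of functions in $H^s(\Omega)$ with zero mean in $x$, with norm $\|\cdot\|_{X_s}$. Since $\partial_x^{-1}$ is bounded on it, this is the scale of [5]. Let $\mathcal S(t)$ be the semigroup of (1.1).

We consider weights $W(k)=|k|^\sigma\log^\kappa(2+|k|)$ and write $W(D)$ for the corresponding multiplier in $x$. We say that $W$ is **attained** if, for every $s\ge0$, the solutions of (1.1) satisfy
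$$
\|v\|_{L^\infty(\mathbb R_+;X_s)}+\|W(D)v\|_{L^2(\mathbb R_+;X_s)}\le C\Big(\|v_0\|_{X_s}+\|W(D)^{-1}F\|_{L^2(\mathbb R_+;X_s)}\Big). \tag{1.3}
$$
We say that $W$ is **excluded** if, for every $s\ge0$ and $T>0$, there is $v_0\in X_{s,0}$ such that $W(D)\mathcal S(\cdot)v_0\notin L^2(0,T;X_{s,0})$.

Let $m\in\{0,2,4,\dots,\infty\}$ be the supremum of the orders of the zeros of $g$, with $m=0$ if $g>0$. Put
$$
j=\begin{cases}1&\text{for KP-II},\\2&\text{for KP-I},\end{cases}\qquad\qquad
\sigma_*=\frac r2-\frac{m}{2m+j}\,(r+j-5)_+ , \tag{1.4}
$$
where $m/(2m+j)=1/2$ if $m=\infty$.

### 1.3. Main results

The first theorem identifies $\sigma_*$ as the critical exponent.

**Theorem 1.1.** *Let $0<r\le5$ and let $g$ be as in (1.2).*

1. *The weight $|k|^\sigma$ is attained for $0\le\sigma<\sigma_*$ and excluded for $\sigma>\sigma_*$.*
2. *The weight $|k|^{\sigma_*}$ is attained, except possibly when the equation is KP-I, $r>3$ and $m=\infty$.*
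3. *In this exceptional case $\sigma_*=3/2$, and $|k|^{3/2}$ is excluded if $g$ vanishes on an interval.*

*In all cases $\mathcal S(t)$ is exponentially stable on $X_{s,0}$ for every $s\ge0$.*

For $r=5$ the gains are as follows.

| Zeros of $g$ | KP-II | KP-I |
|---|---|---|
| none | $5/2$ | $5/2$ |
| largest order $m<\infty$ | $2+\frac1{4m+2}$ | $\frac32+\frac1{m+1}$ |
| containing an interval | $2$ | every $\sigma<3/2$, but not $3/2$ |

The exceptional case contains the usual bump functions. To describe it more precisely, suppose that
$$
g(x)\asymp\exp\big(-c\operatorname{dist}(x,Z)^{-a}\big),\qquad a,c>0, \tag{1.5}
$$
where $Z\ne\mathbb T$ is a point or a closed arc of positive length.

**Theorem 1.2.** *Consider KP-I with $3<r\le5$, and assume (1.5). Set*
$$
\kappa_*=-\frac12-\frac1{2a}\ \text{ if $Z$ is an arc},\qquad \kappa_*=-\frac12+\frac1a\ \text{ if $Z$ is a point}.
$$
*Then $|k|^{3/2}\log^\kappa(2+|k|)$ is attained for $\kappa\le\kappa_*$ and excluded for $\kappa>\kappa_*$.*

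In particular, a cutoff with a single zero of the form $e^{-|x|^{-a}}$ gives the full $3/2$ derivatives if and only if $a\le2$.

Finally, consider the nonlinear closed loop
$$
\partial_tu+\beta\,\partial_x^5u+\gamma\,\partial_x^{-1}\partial_y^2u+GD_x^rGu+\partial_xQ(u,\partial_xu,\dots,\partial_x^{n-1}u)=0, \tag{1.6}
$$
where $Q$ is a real polynomial with no constant or linear term. By a *flow map* we mean a map from a neighbourhood of $0$ in the real space $X_{s,0}$ to $C([0,T];X_{s,0})$ that sends $0$ to $0$ and each datum to a mild solution.

**Theorem 1.3.** *Let $0<r\le5$, $n\ge1$ and $s>3n/2$.*

1. *Suppose that $|k|^{n/2}$ is attained. Then (1.6) has a global solution for every sufficiently small $u_0\in X_{s,0}$. It depends analytically on $u_0$ and satisfies $\|u(t)\|_{X_s}\le Ce^{-\lambda t}\|u_0\|_{X_s}$ for some $\lambda>0$.*
2. *Suppose that $g$ vanishes on an interval and $Q=u\,\partial_x^{n-1}u$. For KP-II assume $n\ge5$. For KP-I assume $n\ge3$ and $(n,r)\ne(3,3)$. Then (1.6) has no $C^2$ flow map, for any $T>0$.*

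**Remark 1.4.** These results bear on [5] in three ways.

a. The gain of $5/2$ derivatives stated in [5, Propositions 2.3 and 3.3] does not hold. In $x$ it fails whenever $g$ has a zero, and in $y$ there is no gain for any $g$ (Remark 5.4). The argument there uses a bound $\|D_x^{5/2}Gw\|^2\ge c\|w\|_{5/2}^2-C\|w\|^2$, which requires $g>0$. No result of [5] is used below.

b. The exponential decay asserted in [5] is nevertheless true. Theorem 1.1 proves it for the linear flow, and Theorem 1.3(1) with $n=1$ proves it for small data, with the smoothing space corrected.

c. For $n=3$, the nonlinearity in Theorem 1.3(2) is $u_xu_{xx}+uu_{xxx}$, an example proposed in [5, §7.1]. For KP-I with $g$ vanishing on an interval, Picard iteration handles it for $r=3$ and for no other $r\in(0,5]$. This does not rule out well-posedness by other methods.

### 1.4. Heuristics and method

At transverse frequency $\eta$ the dispersion relation is
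$$
\Phi_\eta(k)=\beta k^5+\gamma\eta^2/k .
$$
For KP-II the group velocity in $x$ is at least of order $N^4$ at frequency $N$. A packet starting outside $\omega$ can avoid the feedback for a time $N^{-4}$, which limits the gain to $2$.

For KP-I the group velocity vanishes when $\gamma\eta^2=5\beta N^6$. The envelope of such a packet follows a Schrödinger equation on the time scale $N^{-3}$, with absorbing potential $N^{r-3}g^2$. If $r>3$, this potential is so large that it reflects the packet like a Dirichlet wall. This is why the endpoint is lost.

The limiting one-dimensional operators also arise for damped waves; see Anantharaman and Léautaud [2] and Datchev and Kleinhenz [6]. For zeros of finite order, the exponent of the second-order model is due to Léautaud and Lerner [11], and related bounds for fractional waves are in [1]. Kleinhenz [10] proved logarithmic resolvent bounds for exponentially flat damping. We need such bounds with an additional source term, and we prove them directly, using a critical length of Fefferman–Phong type as in [16].

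The main task is the reduction to these models. It must be uniform in $\eta$, although the feedback is nonlocal and may have the same order as the dispersion. We factor the symbol on dyadic blocks and improve the standard commutator estimate by half a derivative, using $g\ge0$. The standard estimate would cost $3/2$ derivatives when $r=5$, which is exactly the gain that can fail for KP-I. The passage from stationary to time-dependent bounds follows the method of [9, 4], and the use of the second Picard iterate follows [3, 13].

### 1.5. Outline

Section 2 contains the commutator estimates and the factorization. Section 3 treats the one-dimensional models. The positive parts of Theorems 1.1 and 1.2 are proved in Section 4, and the negative parts in Section 5. Section 6 proves Theorem 1.3, and Section 7 gives further remarks.

## 2. Preliminaries: semigroup, commutators and factorization

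We write $\|\cdot\|$ and $\|\cdot\|_s$ for the norms of $L^2(\mathbb T)$ and $H^s(\mathbb T)$, and $H_0^s$ for the mean-zero subspace. We set $D=-i\partial_x$. Implicit constants may depend on $\beta,g,r,s$ and other fixed exponents, but not on $\eta$, $\tau$, $N$ or $K$. In the linear theory functions are complex valued. This is harmless because (1.1) has real coefficients.

### 2.1. The semigroup

The operator $G$ is self-adjoint, its range consists of mean-zero functions, and $G-g$ has a smooth kernel. Put
$$
B=GD_x^{r/2},\qquad B^*=D_x^{r/2}G,\qquad \mathcal L_\eta=i\Phi_\eta(D)+BB^*.
$$
Then $\|B^*u\|_s\asymp\|Gu\|_{s+r/2}$.

For $0\le\theta\le1$, the operator $i\Phi_\eta(D)+\theta BB^*$ is elliptic of order five. Hence $1+\mathcal L_\eta:H_0^5\to H_0^0$ is Fredholm of index zero. Since $\mathcal L_\eta$ is accretive, this map is invertible, and $-\mathcal L_\eta$ generates a contraction semigroup $\mathcal S_\eta(t)$ on $H^0_0$. By ellipticity, the domain of $\mathcal L_\eta^p$ is $H_0^{5p}$. The same holds for $\mathcal L_\eta^*=-i\Phi_\eta(D)+BB^*$.

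After a Fourier transform in $y$, $\mathcal S(t)$ acts as $\mathcal S_\eta(t)$, and
$$
\|v\|_{X_s}^2\asymp\int_{\mathbb R}\Big(\|\widehat v(\cdot,\eta)\|_s^2+\langle\eta\rangle^{2s}\|\widehat v(\cdot,\eta)\|^2\Big)\,d\eta. \tag{2.1}
$$

### 2.2. Commutators with $G$

Since $g\ge0$, we have Glaeser's inequality [8]:
$$
|g'|^2\le2\|g''\|_{L^\infty}\,g. \tag{2.2}
$$
A *symbol of order $\alpha$* is a smooth function $b$ with $|b^{(p)}(\xi)|\le C_p\langle\xi\rangle^{\alpha-p}$ for all $p$.

**Lemma 2.1.** *Let $b$ be a symbol of order $\alpha$, and put $R_b=b(D)G-g\,b(D)+ig'\,b'(D)$. For every $s\in\mathbb R$,*
$$
\|R_bu\|_s\lesssim\|u\|_{s+\alpha-2}, \tag{2.3}
$$
$$
\|b(D)Gu-g\,b(D)u\|_s\lesssim\|Gu\|_{s+\alpha-1/2}+\|u\|_{s+\alpha-3/2}. \tag{2.4}
$$
*The constants depend on $b$ only through finitely many $C_p$.*

*Proof.* Up to a rapidly decreasing term, the Fourier matrix of $R_b$ is
$$
\widehat g(k-l)\big(b(k)-b(l)-(k-l)b'(l)\big).
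$$
By Taylor's formula this is $O(\langle l\rangle^{\alpha-2}\langle k-l\rangle^{-M})$ for every $M$. Schur's test gives (2.3). In particular, $b(D)G-g\,b(D)$ and $[b(D),g]$ have order $\alpha-1$.

For (2.4) it remains to estimate $g'b'(D)u$. Let $z=\langle D\rangle^sb'(D)u$. The preceding observation, applied to $\langle\xi\rangle^s$ and to $\langle\xi\rangle^sb'(\xi)$, gives
$$
\|g'b'(D)u\|_s\lesssim\|g'z\|+\|u\|_{s+\alpha-2},\qquad
\|gz\|_{1/2}\lesssim\|Gu\|_{s+\alpha-1/2}+\|u\|_{s+\alpha-3/2}.
$$
By (2.2), $\|g'z\|^2\lesssim(gz,z)\le\|gz\|_{1/2}\|z\|_{-1/2}$. Since $\|z\|_{-1/2}\lesssim\|u\|_{s+\alpha-3/2}$, (2.4) follows. ∎

We record two consequences. First, for mean-zero $u$ and $s\ge0$,
$$
\operatorname{Re}(BB^*u,D_x^{2s}u)\ge c\|B^*u\|_s^2-C_s\|u\|_{s+r/2-3/2}^2,\qquad C_0=0. \tag{2.5}
$$
Indeed, the left side equals $\|D_x^{s+r/2}Gu\|^2+\operatorname{Re}(D_x^rGu,[G,D_x^{2s}]u)$. By (2.4), the last term is bounded by a constant times
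$$
\|Gu\|_{s+r/2}\big(\|Gu\|_{s+r/2-1/2}+\|u\|_{s+r/2-3/2}\big).
$$
Interpolation and Young's inequality give (2.5).

Second, let $N$ run over $\pm1,\pm2,\pm4,\dots$. Fix $\chi\in C_c^\infty(\frac12,2)$ such that the functions $\chi_N(\xi)=\chi(\xi/N)$ sum to $1$ on $\mathbb Z\setminus\{0\}$. Suppose $b_N$ is supported in $\operatorname{supp}\chi_N$ and $|b_N^{(p)}|\lesssim_p|N|^{-p}$. Finite sums $\sum\pm|N|^\alpha b_N$ are then symbols of order $\alpha$, uniformly in the signs. Averaging the squares of (2.3) and (2.4) over the signs, we obtain
$$
\sum_N|N|^{2\alpha}\|R_{b_N}u\|^2\lesssim\|u\|_{\alpha-2}^2,\qquad
\sum_N|N|^{2\alpha}\|g\,\chi_N(D)u\|^2\lesssim\|Gu\|_\alpha^2+\|u\|_{\alpha-3/2}^2. \tag{2.6}
$$

### 2.3. Factorization of the symbol

**Lemma 2.2.** *For all $\tau,\eta\in\mathbb R$ and every $N$, there is a monic real polynomial $P_N$ of degree $\nu\le j$ such that*
$$
b_N(\xi)=|N|^{5-\nu}\,\frac{\chi_N(\xi)P_N(\xi)}{i(\Phi_\eta(\xi)-\tau)}
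$$
*is smooth and satisfies $|b_N^{(p)}|\lesssim_p|N|^{-p}$, uniformly in $\tau,\eta,N$.*

*Proof.* Write $\xi(\Phi_\eta(\xi)-\tau)=\beta q(\xi)$, where $q(\xi)=\xi^6-c_1\xi+c_0$ and $c_0=\gamma\eta^2/\beta$. If $c_0=c_1=0$, take $P_N=1$. Otherwise let $R>0$ be the largest modulus of a root of $q$.

The polynomial $q$ has at most two real roots, counted with multiplicity. This is clear if $c_1=0$. If $c_1\ne0$, it follows from Rolle's theorem, since $q'$ has just one real root, which is simple. By scaling to $R=1$ and compactness, there is an absolute $\varepsilon_0>0$ such that at most two roots satisfy $|\operatorname{Im}z|\le\varepsilon_0R$.

Let $P_N$ be the product of $\xi-z$ over those of these roots for which $\operatorname{Re}z/N\in[\frac14,4]$. It is real and has degree at most two. For KP-II we have $c_0\le0$, so $q$ has two distinct real roots $z_1\le0\le z_2$. At most one of them is selected, and so $\nu\le1$.

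Each of the remaining $6-\nu$ roots satisfies $|\xi-z|\gtrsim|N|$ on $\operatorname{supp}\chi_N$. Indeed, either $\operatorname{Re}z/N\notin[\frac14,4]$ or $|\operatorname{Im}z|>\varepsilon_0|N|/4$. The bounds on $b_N$ follow by differentiation. ∎

## 3. One-dimensional models

Let $P$ be a monic real polynomial of degree $\nu\le2$. Suppose that $v\in C^\infty(\mathbb T)$ and $f,h\in L^2(\mathbb T)$ satisfy $P(D)v=f+gh$. Given $K>0$, we look for $\Gamma>0$ such that
$$
\Gamma\|v\|^2\lesssim\Gamma^{-1}\|f\|^2+K\|gv\|^2+K^{-1}\|h\|^2, \tag{3.1}
$$
uniformly in $P$ and $K$. This inequality persists when $\Gamma$ is decreased.

**Proposition 3.1.** *Estimate (3.1) holds in each of the following cases.*

- *(a) $K\le1$ and $\Gamma=K$.*
- *(b) $K\ge1$ and $\Gamma=K^{\nu/(2m+\nu)}$, provided that $\nu=1$, or that $\nu=2$ and $m<\infty$.*
- *(c) $K\ge1$, $\nu=2$ and $\Gamma=K^{-\varepsilon}$, for any fixed $\varepsilon>0$.*
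- *(d) $K\ge1$, $\nu=2$ and $\Gamma=\log^{2\kappa_*}(1+K)$, provided that (1.5) holds.*

The case $\nu=0$ of (a) is immediate, so let $\nu\ge1$. Multiplying $v,f,h$ by a suitable $e^{-i\xi_0x}$ and by unimodular constants, we may assume that
$$
Lv=f+gh,\qquad L=\partial_x\quad\text{or}\quad L=\partial_x^2+\mu,\quad\mu\in\mathbb R.
$$
These are now functions on $\mathbb R$, but their moduli and $v'\bar v$ remain periodic. If $\mu<0$, pairing the equation with $v$ gives
$$
\|v'\|^2\le\|f\|\|v\|+\|h\|\|gv\|. \tag{3.2}
$$

### 3.1. Estimates on critical intervals

**Lemma 3.2.** *Let $J'\subset J$ be intervals of lengths $\theta\rho$ and $\rho$. Let $L=\partial_x$, or $L=\partial_x^2+\mu$ with $\mu\ge0$. Then*
$$
\sup_J|v|\le C_\theta\,\rho^{-1/2}\big(\|v\|_{L^2(J')}+\rho^\nu\|Lv\|_{L^2(J)}\big).
$$
*If $\nu=2$, the same bound holds for $\sup_J|v'|/(\rho^{-1}+\sqrt\mu)$.*

*Proof.* Rescale to $\rho=1$. The case $\nu=1$ is the fundamental theorem of calculus. For $\nu=2$ and $x_0\in J$, Duhamel's formula gives $|v-v_0|\le\|Lv\|_{L^2(J)}$ on $J$, where
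$$
v_0(x)=v(x_0)\cos\big(\sqrt\mu(x-x_0)\big)+v'(x_0)\frac{\sin(\sqrt\mu(x-x_0))}{\sqrt\mu}.
$$
Moreover, $\|v_0\|_{L^2(J')}\gtrsim_\theta|v(x_0)|+|v'(x_0)|/(1+\sqrt\mu)$. This follows by direct integration for large $\mu$ and by compactness for bounded $\mu$. ∎

For $x\in\mathbb R$, let $J_x$ be the unique closed interval centred at $x$ whose length $\rho(x)$ satisfies
$$
K\rho(x)^\nu\max_{J_x}g^2=1. \tag{3.3}
$$
The function $\rho$ is periodic. It is continuous because $\rho(x')\le\rho(x)+2|x-x'|$. We call an interval $J$ *$\theta$-regular* if $g\ge\theta\max_Jg$ on some subinterval of length $\theta|J|$.

**Lemma 3.3.** *Let $0<\ell\le1$. Suppose that $A=\{x\in\mathbb T:\rho(x)\le\ell\}$ is nonempty and that $J_x$ is $\theta$-regular for every $x\in A$. Put $U=\mathbb T\setminus A$ and $d=\ell+|U|$. Then (3.1) holds, with a constant depending only on $\theta$, for*
$$
\Gamma=\ell^{-\nu}\ \text{ if }U=\emptyset,\qquad\text{and for}\qquad
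\Gamma^{-1}=d^3\Big(\ell^{-1}+K\int_Ug^2\Big)\ \text{ if }\nu=2.
$$

*Proof.* In the first two steps we assume $\nu=1$ or $\mu\ge0$. Set
$$
\mathcal E^2=K\|gv\|^2+K^{-1}\|h\|^2+\ell^\nu\|f\|^2,
$$
and let $\mathcal E_J$ be the same quantity with norms taken on $J$.

**Step 1. The set $A$.** Let $x\in A$, $J=J_x$ and $\rho=\rho(x)$. Let $J'$ be the subinterval given by regularity. By (3.3),
$$
\|v\|_{L^2(J')}+\rho^\nu\|Lv\|_{L^2(J)}\lesssim\rho^{\nu/2}\mathcal E_J. \tag{3.4}
$$
Lemma 3.2 gives $\|v\|_{L^2(J)}^2\lesssim\ell^\nu\mathcal E_J^2$. Finitely many of these intervals cover $A$ with bounded overlap, so $\|v\|_{L^2(A)}^2\lesssim\ell^\nu\mathcal E^2$. This settles the case $U=\emptyset$.

**Step 2. The set $U$, for $\nu=2$.** Let $x\in U$, and let $x_0$ be the left endpoint of its component. Then $\rho(x_0)=\ell$, so (3.4) and Lemma 3.2 give
$$
|v(x_0)|+\frac{|v'(x_0)|}{\ell^{-1}+\sqrt\mu}\lesssim\ell^{1/2}\mathcal E .
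$$
By Duhamel's formula,
$$
|v(x)|\le|v(x_0)|+\min(d,\mu^{-1/2})|v'(x_0)|+d\int_U|f+gh|
\lesssim d\,\ell^{-1/2}\mathcal E+d^{3/2}\|f\|+d\,\|g\|_{L^2(U)}\|h\|.
$$
Square, integrate over $U$, and add the bound from Step 1. Since $\ell^2\le d^2\le\Gamma^{-1}$, we get $\|v\|^2\lesssim\Gamma^{-1}\mathcal E^2+\Gamma^{-2}\|f\|^2$, which gives (3.1).

**Step 3. The case $\mu<0$.** Apply Lemma 3.2 with $L=\partial_x$ on the same intervals. For $x\in A$ this gives
$$
\sup_{J_x}|v|^2\lesssim\rho(x)\int_{J_x}\big(|v'|^2+K|gv|^2\big).
$$
Cover $A$ as before, and use $|v(x)|\le|v(x_0)|+d^{1/2}\|v'\|$ on $U$. We obtain
$$
\|v\|^2\lesssim d^2\big(\|v'\|^2+K\|gv\|^2\big).
$$
Now (3.2), the bound $d^2\le\Gamma^{-1}$ and Young's inequality give (3.1). ∎

### 3.2. Proof of Proposition 3.1

*Case (a).* Apply Lemma 3.2 on a full period, with $J'\Subset\omega$. If $\mu<0$, apply it with $L=\partial_x$ and use (3.2). In both cases $\|v\|\lesssim\|gv\|+\|f\|+\|h\|$. This proves (a), and also (b)–(d) for bounded $K$. From now on $K$ is large.

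Taylor's formula and the equivalence of norms on polynomials of degree less than $M$ give
$$
|J|^p\max_J|g^{(p)}|\le C_M\big(\max_Jg+|J|^M\big),\qquad p\le M,\quad|J|\le1. \tag{3.5}
$$
Taking $p=1$, we see that intervals with $\max_Jg\gtrsim|J|^M$ are $\theta$-regular for a uniform $\theta>0$.

*Case (b).* If $m<\infty$, then $g$ has finitely many zeros, and $\max_Jg\gtrsim|J|^m$ whenever $|J|\le1$. All such intervals are therefore regular. Moreover, $\rho\le\ell:=CK^{-1/(2m+\nu)}$ everywhere, so Lemma 3.3 applies with $U=\emptyset$.

If $m=\infty$ and $\nu=1$, we use $|(|v|^2)'|\le2|f||v|+2|h||gv|$ and $\min|v|\lesssim\|gv\|$. These give
$$
\|v\|^2\lesssim\|gv\|^2+\|f\|\|v\|+\|h\|\|gv\|,
$$
and hence (3.1) with $\Gamma=1$.

*Case (c).* Take $\ell=K^{-1/(2M+2)}$ with $M\ge1$. The set $A$ contains the maximum points of $g$. For $x\in A$,
$$
\max_{J_x}g=\ell^{M+1}/\rho(x)\ge\rho(x)^M,
$$
so $J_x$ is regular. On $U$ we have $Kg^2\le\ell^{-2}$. Lemma 3.3 yields $\Gamma\gtrsim\ell^2=K^{-1/(M+1)}$, and $M$ is arbitrary.

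*Case (d).* Put $E(t)=\exp(-ct^{-a})$ and $\delta(x)=\operatorname{dist}(x,Z)$. Define $\ell$ and $\delta_K$ by
$$
\ell=(\log K)^{-1-1/a},\qquad E(\delta_K)=K^{-1/2}\ell^{-1}. \tag{3.6}
$$
Then $\delta_K\asymp(\log K)^{-1/a}\gg\ell$. The derivative $(\log E)'$ is decreasing, and it is comparable to $\ell^{-1}$ on $[\delta_K/2,2\delta_K]$. In particular,
$$
E(t)\le E(\delta_K)\,e^{-c'(\delta_K-t)/\ell}\qquad(0\le t\le\delta_K). \tag{3.7}
$$

Again $A$ contains the maximum points of $g$. If $x\in A$, then $\max_{J_x}g\ge E(\delta_K)$, so $\delta\ge\delta_K-C\ell$ on $J_x$. Hence $g\asymp\max_{J_x}g$ on $J_x$, and $J_x$ is regular.

On $U$ we have $g\le E(\delta_K)$, so $\delta\le\delta_K+C\ell$ there. By (3.7),
$$
K\int_Ug^2\lesssim K\ell E(\delta_K)^2=\ell^{-1},\qquad d\lesssim|Z|+\delta_K .
$$
Lemma 3.3 gives $\Gamma\gtrsim\ell(|Z|+\delta_K)^{-3}\asymp(\log K)^{2\kappa_*}$. ∎

## 4. Linear theory: smoothing estimates

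In this section $W$ is one of the following weights:

- $|k|^{\sigma_*}$, outside the exceptional case of Theorem 1.1;
- $|k|^\sigma$ with $1<\sigma<3/2$, in the exceptional case;
- $|k|^{3/2}\log^{\kappa_*}(2+|k|)$, under the hypotheses of Theorem 1.2.

It suffices to treat these, since (1.3) persists when $W$ is decreased. Each of them satisfies
$$
W\gtrsim1,\qquad|k|^{r/2-3/2}=o(W(k)). \tag{4.1}
$$
Moreover, for $0\le\nu\le j$, estimate (3.1) holds with
$$
K=|N|^{r+\nu-5},\qquad\Gamma=|N|^{\nu-5}W(N)^2. \tag{4.2}
$$
To see this, let $\sigma_\nu$ be given by (1.4) with $\nu$ in place of $j$, and put $\sigma_0=r/2$. Then $\sigma_0\ge\sigma_1\ge\sigma_2$. Cases (a) and (b) of Proposition 3.1 allow $\Gamma=|N|^{\nu-5+2\sigma_\nu}$. In the exceptional case $\sigma_1>3/2$, and $\nu=2$ is covered by (c) or (d).

### 4.1. The stationary estimate

**Proposition 4.1.** *Let $s\ge0$. Let $u,f,h$ be smooth mean-zero functions on $\mathbb T$ with $i(\Phi_\eta(D)-\tau)u=f+Bh$. Then, uniformly in $\tau,\eta\in\mathbb R$,*
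$$
\|W(D)u\|_s\lesssim\|W(D)^{-1}f\|_s+\|h\|_s+\|B^*u\|_s. \tag{4.3}
$$

*Proof.* **Step 1. Dyadic blocks.** Put $H=D_x^{r/2}h$ and $u_N=\chi_N(D)u$. With $P_N,\nu,b_N$ as in Lemma 2.2,
$$
|N|^{5-\nu}P_N(D)u_N=b_N(D)f+b_N(D)GH .
$$
By (2.2), $|g'|\lesssim|N|g+|N|^{-1}$. We can therefore write $g'=gp_N+q_N$ with $|p_N|\lesssim|N|$ and $|q_N|\lesssim|N|^{-1}$. The right side above equals $f_N+gh_N$, where
$$
h_N=b_N(D)H-ip_Nb_N'(D)H,\qquad f_N=b_N(D)f-iq_Nb_N'(D)H+R_{b_N}H .
$$
Apply (3.1) with the parameters (4.2), and multiply by $|N|^{5-\nu}$. This gives
$$
W(N)^2\|u_N\|^2\lesssim W(N)^{-2}\|f_N\|^2+|N|^r\|gu_N\|^2+|N|^{-r}\|h_N\|^2 .
$$
Multiply by $|N|^{2s}$ and sum over $N$. We use (2.6) together with $W(N)^{-1}\lesssim|N|^{2-r/2}$ and $\|H\|_{s-r/2}\lesssim\|h\|_s$. The result is
$$
\|W(D)u\|_s\lesssim\|W(D)^{-1}f\|_s+\|h\|_s+\|B^*u\|_s+\|u\|_{s+r/2-3/2}. \tag{4.4}
$$

**Step 2. Removal of the last term.** Suppose that (4.3) fails. Then there are $u_l,f_l,h_l,\tau_l,\eta_l$ with $\|W(D)u_l\|_s=1$ for which the right side of (4.3) tends to zero. By (4.1), a subsequence of $u_l$ converges in $H_0^{s+r/2-3/2}$. Its limit $u$ is nonzero by (4.4). Also $Gu=0$, so $u$ is constant on $\omega$.

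If $\widehat u(k)\ne0$, the equation forces $\beta k^6-\tau_lk+\gamma\eta_l^2\to0$. This cannot happen for three distinct values of $k$, because the second divided differences of $k^6$ are positive. Hence $u$ is a trigonometric polynomial. Since it is constant on $\omega$ and has mean zero, it vanishes. This is a contradiction. ∎

### 4.2. Proof of the positive parts of Theorems 1.1 and 1.2

Fix $\eta$. Take mean-zero $v_0\in C^\infty(\mathbb T)$ and $F\in C_c^\infty((0,\infty)\times\mathbb T)$. Let $v$ solve $\partial_tv+\mathcal L_\eta v=F$ with $v(0)=v_0$ for $t\ge0$, and set $v(t)=\mathcal S_\eta(-t)^*v_0$ for $t<0$.

For $\varepsilon>0$, the function $u=e^{-\varepsilon|t|}v$ is continuous and decays exponentially in every $H^p$. It satisfies
$$
\partial_tu+i\Phi_\eta(D)u=e^{-\varepsilon|t|}F-\operatorname{sgn}(t)\big(\varepsilon u+BB^*u\big)\quad\text{on }\mathbb R .
$$
Take the Fourier transform in $t$, apply Proposition 4.1, and use Plancherel's theorem. For small $\varepsilon$ the term $\varepsilon u$ is absorbed, because $W\gtrsim1$. Thus
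$$
\|W(D)u\|_{L^2H^s}\lesssim\|W(D)^{-1}F\|_{L^2H^s}+\|B^*u\|_{L^2H^s}.
$$
On the other hand, (2.5) gives an energy estimate in each time direction, and so
$$
\|u\|_{L^\infty H^s}^2+\|B^*u\|_{L^2H^s}^2\lesssim\|v_0\|_s^2+\|W(D)^{-1}F\|_{L^2H^s}\|W(D)u\|_{L^2H^s}+C_s\|u\|_{L^2H^{s+r/2-3/2}}^2 .
$$

For $s=0$ the last term is absent, and the two inequalities close by Young's inequality. For $s>0$, (4.1) gives
$$
\|u\|_{s+r/2-3/2}\le\theta\|W(D)u\|_s+C_\theta\|u\|\qquad\text{for every }\theta>0,
$$
and $\|u\|_{L^2L^2}$ is controlled by the case $s=0$. Letting $\varepsilon\to0$, we obtain, uniformly in $\eta$,
$$
\|v\|_{L^\infty(\mathbb R_+;H^s)}+\|W(D)v\|_{L^2(\mathbb R_+;H^s)}\lesssim\|v_0\|_s+\|W(D)^{-1}F\|_{L^2(\mathbb R_+;H^s)}. \tag{4.5}
$$
By (2.1) and density, this proves (1.3), with $v\in C([0,\infty);X_{s,0})$.

Finally, (1.3) and the semigroup property give
$$
t\|\mathcal S(t)v_0\|_{X_s}^2\lesssim\int_0^t\|\mathcal S(t')v_0\|_{X_s}^2\,dt'\lesssim\|v_0\|_{X_s}^2 .
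$$
Hence $\mathcal S(t)$ has norm less than $1$ for large $t$, and exponential stability follows. ∎

## 5. Optimality: long-lived wave packets

From now on $N\to+\infty$ through the integers, and $\Pi_N$ is the projection onto the modes $|k|\le N/2$. Given profiles $w_N\in L^2(\mathbb T)$, put $v_N=e^{iNx}\Pi_Nw_N$.

Let $t_N\to0$. We say that the profiles *survive until time $t_N$* if $\|v_N\|\to1$ and there are real numbers $\eta_N,\tau_N$ such that
$$
\sup_{0\le t\le t_N}\ \sup_{|\eta-\eta_N|\le1}\|e^{i\tau_Nt}\mathcal S_\eta(t)v_N-v_N\|\to0 .
$$
In that case, fix $\psi$ with $\widehat\psi\in C_c^\infty(-1,1)$ and $\|\psi\|_{L^2}=1$, and set
$$
V_N(x,y)=v_N(x)\,e^{i\eta_Ny}\psi(y),\qquad M_N=N+|\eta_N| .
$$
All frequencies of $V_N$ have size comparable to $M_N$, and
$$
\sup_{0\le t\le t_N}\|e^{i\tau_Nt}\mathcal S(t)V_N-V_N\|_{L^2(\Omega)}\to0. \tag{5.1}
$$

**Lemma 5.1.** *If some profiles survive until time $t_N$ and $t_NW(N)^2\to\infty$, then $W$ is excluded.*

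*Proof.* We have $\|V_N\|_{X_s}\asymp M_N^s$. By (5.1), $\|W(D)\mathcal S(t)V_N\|_{X_s}\gtrsim W(N)M_N^s$ for $t\le t_N$. Thus $v_0\mapsto W(D)\mathcal S(\cdot)v_0$ is not bounded from $X_{s,0}$ to $L^2(0,T;X_{s,0})$. The closed graph theorem gives the conclusion. ∎

### 5.1. A construction of packets

**Lemma 5.2.** *Let $1\le\nu\le j$ and $K=N^{r+\nu-5}$. Let $w,h\in C^\infty(\mathbb T)$, $\mu\in[-N,N]$ and $\Gamma>0$ depend on $N$, with $\|w\|\to1$. Suppose that for some fixed $C$ and $\theta<1$ one has $\|w\|_p+\|h\|_p\lesssim_pN^{C+\theta p}$ for all $p\in\mathbb N$. Suppose also that*
$$
\|(D^\nu-\mu)w-gh\|+N^{-1}\|D^{\nu+1}w\|+K\|gw\|^2+K^{-1}\|h\|^2\lesssim\Gamma. \tag{5.2}
$$
*Put $\Lambda_N=N^{5-\nu}\Gamma+N^{2\nu-2}$. Then the profiles $w$ survive until any time $t_N=o(1/\Lambda_N)$. In particular, $W$ is excluded if $W(N)^2/\Lambda_N\to\infty$.*

*Proof.* If $\nu=1$, take $\eta_N=0$. If $\nu=2$, the equation is KP-I, and we choose $\eta_N$ with $\gamma\eta_N^2=5\beta N^6$. For $|l|\le N/2$ and $|\eta-\eta_N|\le1$, Taylor's formula gives
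$$
\Phi_\eta(N+l)=\Phi_{\eta_N}(N)+\beta_\nu N^{5-\nu}l^\nu+O\big(N^{4-\nu}|l|^{\nu+1}+N^{2\nu-2}\big),
$$
where $\beta_1=5\beta$ and $\beta_2=15\beta$. Set
$$
\tau_N=\Phi_{\eta_N}(N)+\beta_\nu N^{5-\nu}\mu,\qquad\tilde h=e^{iNx}\Pi_Nh .
$$

The functions $(1-\Pi_N)w$, $(1-\Pi_N)h$, $(G-g)v_N$ and $(G-g)\tilde h$ are $O(N^{-\infty})$ in every Sobolev norm. So is the part of $gv_N$ at frequencies $|k|>2N$. It follows from (5.2) that
$$
(\mathcal L_\eta-i\tau_N)v_N=f+Bh_1,\qquad h_1=B^*v_N+i\beta_\nu N^{5-\nu}D_x^{-r/2}\tilde h,
$$
with $\|f\|\lesssim\Lambda_N$ and
$$
\|h_1\|^2\lesssim N^r\|gw\|^2+N^{10-2\nu-r}\|h\|^2+1\lesssim\Lambda_N .
$$
The function $z=e^{i\tau_Nt}\mathcal S_\eta(t)v_N-v_N$ is bounded in $L^2$, vanishes at $t=0$, and satisfies
$$
\tfrac12\tfrac{d}{dt}\|z\|^2\le-\|B^*z\|^2+\|f\|\|z\|+\|h_1\|\|B^*z\|\lesssim\Lambda_N .
$$
This proves survival. For the last assertion, apply Lemma 5.1 with $t_N=W(N)^{-1}\Lambda_N^{-1/2}$. ∎

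### 5.2. Exclusion of $\sigma>\sigma_*$

Take $w$ constant, $\nu=1$, $h=0$, $\mu=0$ and $\Gamma=K$. Then $\Lambda_N\asymp N^r$, so every $\sigma>r/2$ is excluded. This is enough if $m=0$ or $r+j\le5$.

Otherwise, fix a finite $m'$ with $1\le m'\le m$, and a point $x_0$ at which $g(x)=O(|x-x_0|^{m'})$. Take $\nu=j$, $h=0$, $\mu=0$ and
$$
w(x)=\rho^{-1/2}\zeta\Big(\frac{x-x_0}{\rho}\Big),\qquad\rho=K^{-1/(2m'+j)}\ge N^{-1/2},
$$
where $\zeta\in C_c^\infty(-1,1)$ has unit $L^2$ norm. Then (5.2) holds with $\Gamma=\rho^{-j}$, and
$$
\Lambda_N\asymp N^{\,r-\frac{2m'}{2m'+j}(r+j-5)} .
$$
Choose $m'=m$ if $m<\infty$, and $m'$ arbitrarily large otherwise. This completes the proof of Theorem 1.1(1). ∎

### 5.3. Loss of the endpoint

Together with Lemma 5.1, the next lemma proves Theorem 1.1(3).

**Lemma 5.3.** *Consider KP-I with $r>3$. Let $I=[x_-,x_+]$ be a component of $\{g=0\}$ of length $d>0$. Let $\phi=(2/d)^{1/2}\sin(\pi(x-x_-)/d)$ on $I$, and $\phi=0$ elsewhere. Then the fixed profile $\phi$ survives until a time $t_N$ with $N^3t_N\to\infty$.*

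*Proof.* Put $\mu=\pi^2/d^2$, and choose $\eta_N,\tau_N$ as in Lemma 5.2 with $\nu=2$. Define
$$
u_N=N^3(\mathcal L_{\eta_N}-i\tau_N+N^3)^{-1}v_N,\qquad z_N=e^{-iNx}u_N. \tag{5.3}
$$
We show that $z_N\to\phi$ in $L^2$.

**Step 1. An $H^1$ bound.** For $k\ne0$ let
$$
p(k)=\Phi_{\eta_N}(k)-\Phi_{\eta_N}(N)=\frac\beta k\,(k^6-6N^5k+5N^6).
$$
The polynomial $\xi^6-6\xi+5$ is positive except for a double zero at $\xi=1$. It is therefore comparable to $(\xi-1)^2(\xi^4+1)$. Hence $p(k)/\beta$ has the sign of $k$, and
$$
|p(k)|\gtrsim N^3(k-N)^2\quad(k\ne0),\qquad|p(k)|\gtrsim|k|^5+N^5\quad(k<0).
$$
Pairing the equation for $u_N$ with $u_N$ gives
$$
\|u_N\|\le1,\qquad\|B^*u_N\|^2\le N^3,\qquad|(p(D)u_N,u_N)|\lesssim N^3 .
$$
Also, $ip(D)u_N=f_N-BB^*u_N$ with $\|f_N\|\lesssim N^3$. Since $r\le5$,
$$
\sum_{k<0}|p(k)||\widehat u_N(k)|^2\lesssim N^{-5}\|f_N\|^2+\|BB^*u_N\|_{-5/2}^2\lesssim N^3 .
$$
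Consequently $\sum_{k\ne0}|p(k)||\widehat u_N(k)|^2\lesssim N^3$, and $z_N$ is bounded in $H^1(\mathbb T)$.

**Step 2. The limit.** Let $z$ be a subsequential limit of $z_N$, weakly in $H^1$ and strongly in $L^2$. For fixed $l$, the coefficient $\widehat{Gu_N}(N+l)$ tends to $\widehat{gz}(l)$. It is also $O(N^{(3-r)/2})$, by the bound on $B^*u_N$. Since $r>3$, we get $gz=0$. As $z$ is continuous and $x_\pm\in\overline\omega$, it follows that $z(x_\pm)=0$.

Test the equation for $u_N$ against $e^{iNx}\zeta$, with $\zeta\in C_c^\infty(x_-,x_+)$. The feedback term vanishes because $G(e^{iNx}\zeta)=0$. Moreover, $N^{-3}p(N+l)\to15\beta l^2$, and $N^{-3}|p(N+l)|\lesssim\langle l\rangle^5$ for $l\ne-N$. Passing to the limit gives
$$
z-15i\beta(z''+\mu z)=\phi\quad\text{in }(x_-,x_+),\qquad z(x_\pm)=0 .
$$
The function $\phi$ solves the same problem. Subtracting, pairing with $z-\phi$ and taking real parts, we find $z=\phi$ on $I$. Since $\|z\|\le1=\|\phi\|$, we have $z=\phi$ on $\mathbb T$. Thus $\|u_N-v_N\|\to0$.

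**Step 3. Survival.** By (5.3), uniformly for $|\eta-\eta_N|\le1$,
$$
(\mathcal L_\eta-i\tau_N)u_N=N^3(v_N-u_N)+i\gamma(\eta^2-\eta_N^2)D^{-1}u_N=o(N^3)\quad\text{in }L^2 .
$$
Here we used $|\eta^2-\eta_N^2|\lesssim N^3$ and $\|D^{-1}u_N\|\to0$. Since $\mathcal S_\eta(t)$ is a contraction,
$$
\|e^{i\tau_Nt}\mathcal S_\eta(t)v_N-v_N\|\le\varepsilon_N(1+N^3t)
$$
for some $\varepsilon_N\to0$. It remains to let $N^3t_N$ tend to infinity slowly enough. ∎

### 5.4. The logarithmic loss: end of the proof of Theorem 1.2

Let $K=N^{r-3}$, and define $\ell$ and $\delta_K$ by (3.6). The set $\{\delta\le\delta_K\}$ is an arc $[x_-,x_+]$ of length $d=|Z|+2\delta_K$. Let $\phi$ be the normalized sine on this arc, as in Lemma 5.3, and let $\mu=\pi^2/d^2$.

Let $\zeta_\ell=\ell^{-1}\zeta(\cdot/\ell)$ be a nonnegative mollifier supported in $[-\ell,\ell]$, and put $w=\phi*\zeta_\ell$. Then $\|w-\phi\|\lesssim\ell/d\to0$, and
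$$
(D^2-\mu)w=gh,\qquad h=-\frac{\sqrt2\,\pi}{d^{3/2}}\cdot\frac{\zeta_\ell(\cdot-x_-)+\zeta_\ell(\cdot-x_+)}{g}.
$$

Within distance $2\ell$ of $x_\pm$ we have $g\asymp K^{-1/2}\ell^{-1}$. Hence $K^{-1}\|h\|^2\lesssim\ell/d^3$. Estimate (3.5) on intervals of length $N^{-1/2}$ gives $|g^{(p)}|\lesssim_pN^{p/2}g$ on $\operatorname{supp}h$. Therefore $\|w\|_p+\|h\|_p\lesssim_pN^{2+p/2}$.

Outside $Z$ we have $|w|\lesssim d^{-3/2}(\delta_K+\ell-\delta)_+$. By (3.7),
$$
K\|gw\|^2\lesssim KE(\delta_K)^2\,\ell^3/d^3=\ell/d^3 .
$$
Finally, $N^{-1}\|D^3w\|\lesssim N^{-1}\ell^{-3}=o(\ell/d^3)$.

Lemma 5.2 thus applies with $\nu=2$ and $\Gamma=\ell/d^3$. It gives $\Lambda_N\asymp N^3(\log N)^{2\kappa_*}$, so every $\kappa>\kappa_*$ is excluded. ∎

**Remark 5.4 (no gain in $y$).** For every $\eta$,
$$
\|e^{i\Phi_\eta(1)t}\mathcal S_\eta(t)e^{ix}-e^{ix}\|\le t\|BB^*e^{ix}\| .
$$
Let $v_0=e^{ix}\varphi(y)$ with $\varphi\in H^s(\mathbb R)\setminus H^{s+\varepsilon}(\mathbb R)$. Then $v_0\in X_{s,0}$, but $\mathcal S(t)v_0\notin X_{s+\varepsilon,0}$ for all small $t$.

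## 6. Nonlinear theory: proof of Theorem 1.3

### 6.1. Stabilization of small data

Consider a product of factors $\partial_x^{n_l}u_l$ with $n_l\le n-1$. Let the factors have frequencies $(k_l,\eta_l)$, and let $(k,\eta)$ be their sum. If $(k_1,\eta_1)$ is the largest, then Peetre's inequality and $|1-n/2|\le n/2$ give
$$
\langle k\rangle^{1-n/2}\langle(k,\eta)\rangle^s\prod_l|k_l|^{n_l}\lesssim|k_1|^{n/2}\langle(k_1,\eta_1)\rangle^s\prod_{l\ge2}|k_l|^{3n/2-1}.
$$
For $s>3n/2$, the Cauchy–Schwarz inequality gives $\||k|^{3n/2-1}\widehat u\|_{\ell^1_kL^1_\eta}\lesssim\|u\|_{X_s}$. By Young's inequality,
$$
\Big\|D_x^{-n/2}\partial_x\prod_l\partial_x^{n_l}u_l\Big\|_{X_s}\lesssim\sum_l\|D_x^{n/2}u_l\|_{X_s}\prod_{l'\ne l}\|u_{l'}\|_{X_s}. \tag{6.1}
$$

By causality, (1.3) with $W=|k|^{n/2}$ holds on every interval $(0,T)$, with the same constant. Apply it to $e^{\lambda t}v$. For small $\lambda>0$ the extra source $\lambda e^{\lambda t}v$ is absorbed, so (1.3) also holds with the weight $e^{\lambda t}$.

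Let $\mathcal X$ be the space of $u\in C([0,\infty);X_{s,0})$ for which
$$
\|u\|_{\mathcal X}=\|e^{\lambda t}u\|_{L^\infty X_s}+\|e^{\lambda t}D_x^{n/2}u\|_{L^2X_s}<\infty .
$$
The Duhamel formula for (1.6) reads $u=\mathcal S(\cdot)u_0+\mathcal N(u)$, where $\|\mathcal S(\cdot)u_0\|_{\mathcal X}\lesssim\|u_0\|_{X_s}$. By (6.1), $\mathcal N$ is a continuous polynomial on $\mathcal X$ with no constant or linear term. The analytic inverse function theorem gives a unique small solution in $\mathcal X$. It is analytic in $u_0$ and satisfies $\|u\|_{\mathcal X}\lesssim\|u_0\|_{X_s}$. This proves part (1). ∎

### 6.2. Failure of $C^2$ dependence

**Step 1. Choice of packets.** In each case of part (2) there is a fixed profile $w$ of nonconstant modulus that survives until a time $t_N$ with $N^nt_N\to\infty$.

- If $n>5-j$, take a smooth normalized $w$ supported where $g=0$. Lemma 5.2 with $\nu=j$, $h=0$, $\mu=0$ and $\Gamma=1$ gives $\Lambda_N\asymp N^{5-j}$.
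- For KP-I with $n=3$ and $r<3$, take $w=\pi^{-1/2}\cos x$. Lemma 5.2 with $\nu=2$, $h=0$, $\mu=1$ and $\Gamma=K+N^{-1}$ gives $\Lambda_N\asymp N^r+N^2$.
- For KP-I with $n=3$ and $r>3$, use Lemma 5.3.

Choose a smooth mean-zero $\varphi_1$ with $\int\varphi_1|w|^2\ne0$, and put $\varphi=\varphi_1(x)e^{-y^2}$. Then $(\varphi V_N,V_N)_{L^2(\Omega)}$ has a nonzero limit.

**Step 2. The second derivative.** Suppose that a $C^2$ flow map exists. The nonlinearity is a continuous quadratic map from $X_{s,0}$ to $X_{0,0}$, so we may differentiate the Duhamel formula twice at the origin. Extend the resulting bilinear map to complex data, and evaluate it at $(\varphi,V_N)$. With $u_1=\mathcal S(\cdot)\varphi$ and $u_2=\mathcal S(\cdot)V_N$, we find that
$$
I_N=\int_0^{t_N}\mathcal S(t_N-t)\,\partial_x\big(u_1\partial_x^{n-1}u_2+u_2\partial_x^{n-1}u_1\big)(t)\,dt
$$
satisfies $\|I_N\|_{X_s}\lesssim\|V_N\|_{X_s}\lesssim M_N^s$. Since the frequencies of $V_N$ have size comparable to $M_N$,
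$$
|(I_N,V_N)_{L^2(\Omega)}|\lesssim1. \tag{6.2}
$$

**Step 3. A lower bound.** All limits below are uniform for $0\le t\le t_N$. We have $u_1(t)\to\varphi$ in every Sobolev space.

By (5.1), $e^{i\tau_Nt}u_2(t)-V_N\to0$ in $L^2$. By (4.5), this difference is $O(N^{2n})$ in $L^2_yH^{2n}_x$. Interpolation shows that its $p$-th $x$-derivative is $o(N^p)$ in $L^2$ for $p\le n$. Since the profile is fixed, we also have $(iN)^{-p}\partial_x^pV_N-V_N\to0$ in $L^2$. Therefore
$$
\partial_x\big(u_1\partial_x^{n-1}u_2+u_2\partial_x^{n-1}u_1\big)=(iN)^ne^{-i\tau_Nt}\big(\varphi V_N+o_{L^2}(1)\big).
$$

Any contraction $\mathcal T$ on a Hilbert space satisfies $\|\mathcal T^*V-V\|^2\le2\|V\|\|\mathcal TV-V\|$. Hence (5.1) also gives $\mathcal S(t)^*V_N=e^{i\tau_Nt}V_N+o_{L^2}(1)$. It follows that
$$
|(I_N,V_N)|=N^nt_N\big(|(\varphi V_N,V_N)|+o(1)\big)\to\infty .
$$
This contradicts (6.2) and proves part (2). ∎

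## 7. Concluding remarks and perspectives

### 7.1. Other localized controls

No control that vanishes on a strip $I\times\mathbb R$, with $I$ an open arc, can gain more than $(5-j)/2$ derivatives. Indeed, suppose that every $v_0\in X_{0,0}$ is the initial value of some $v\in C([0,T];X_{0,0})$ that solves the undamped linear equation in this strip and satisfies $\|D_x^\sigma v\|_{L^2L^2}\le C\|v_0\|_{L^2}$.

Choose $\eta_N,\tau_N$ as in Lemma 5.2 with $\nu=j$ and $\mu=0$. For nonzero $\zeta\in C_c^\infty(I)$ and $\varphi\in C_c^\infty(\mathbb R)$, take
$$
v_0=N^{-1}\partial_x\big(e^{iNx}\zeta(x)\big)\,e^{i\eta_Ny}\varphi(y),\qquad q(t)=e^{i\tau_Nt}(v(t),v_0).
$$
Testing the equation against $v_0$ gives $\|q'\|_{L^2}\lesssim N^{5-j-\sigma}$. Also $\|q\|_{L^2}\lesssim N^{-\sigma}$ and $|q(0)|\asymp1$. Since $|q(0)|^2\lesssim\|q\|_{L^2}\|q\|_{H^1}$, we must have $\sigma\le(5-j)/2$.

Thus, among all such controls, $GD_x^3G$ gives the largest possible gain for KP-I, and $GD_x^rG$ with $4\le r\le5$ does so for KP-II.

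### 7.2. The torus and remaining questions

Estimate (4.5) is uniform in $\eta$. The positive parts of Theorems 1.1–1.3 therefore hold on $\mathbb T^2$ for data with zero mean in $x$, with the same proofs.

Two questions are left open. The first is to characterize, for KP-I with $r>3$, the cutoffs with $m=\infty$ and nowhere dense zero set for which $|k|^{3/2}$ is attained. Theorem 1.2 shows that both outcomes occur. The second is to find the gain for $r>5$, where the closed-loop operator need not be elliptic.
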